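# Optimal Tradeoffs for Unlabeled Data in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chase, Hanneke, Moran and Shafer (2025) proved that knowing the unlabeled sequence in advance can lower the online mistake bound from the Littlestone dimension $d$ to $O(\sqrt d)$, and no further. We determine how much access to the sequence this takes. Suppose the learner may consult the sequence $r$ times, each time receiving any $B$ bits of information it chooses. For $B\ge d^3$, the best mistake bound attained by a class of dimension $d$ is $\Theta(\sqrt d+d/(r\log B))$. Moreover, for *every* class with a quadratic gap, a constant number of consultations saves only a constant factor unless $B=2^{\Omega(\sqrt d)}$, whereas $O(\sqrt d)$ consultations of $O(\sqrt d)$ bits give the full quadratic gain.

We also answer two open questions of Chase et al. The quadratic gap can be attained by a deterministic polynomial-time learner, and the best transductive bound on a domain of size $N$ is $\Theta(\sqrt d+d/\log(2N/d))$.

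## 1 Introduction

A transductive online learner sees all the instances before it predicts any of their labels. Comparing it with a standard online learner measures the value of unlabeled data. Chase et al. (2025) found the extreme value of this comparison: a class that requires $d$ mistakes in the standard setting requires $\Omega(\sqrt d)$ in the transductive setting, and for some classes $O(\sqrt d)$ suffice.

Their upper bound is expensive in three respects. The learner reads $2^{\Theta(\sqrt d)}$ instances ahead, it maintains explicit sets of up to $2^d$ hypotheses, and the domain has about $2^d$ points. We ask which of these costs can be avoided. The first concerns the unlabeled data itself.

> **Question 1.** How much must a learner know about the unlabeled sequence in order to benefit from it?

The other two were raised by Chase et al. as their first two open problems.

> **Question 2.** Can the quadratic gap be attained in polynomial time? How does the gap depend on the size of the domain?

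We show that exponential time is unnecessary, that the right domain size is $2^{\Theta(\sqrt d)}$, and that an exponential amount of information is necessary unless the learner can return to the sequence many times.

### 1.1 Setting: Limited Access to the Sequence

Fix a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and positive integers $n,r,B$, all known to the learner.

> **Game 1.** The adversary secretly selects $x=(x_1,\dots,x_n)\in\mathcal X^n$ and a target $h\in\mathcal H$. In each round $t=1,\dots,n$:
>
> a. The learner receives $x_t$.
>
> b. The learner may *consult* the sequence: it names a function $\varphi:\mathcal X^n\to\{0,1\}^B$ and receives $\varphi(x)$. It may do so at most $r$ times in the whole game.
>
> c. The learner predicts $\hat y_t$, and then receives $y_t=h(x_t)$.

The function $\varphi$ is arbitrary, and may depend on everything seen so far. For example, it may return selected future instances, or a sketch of the whole sequence.

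All learners are deterministic, so fixing $x$ and $h$ in advance does not weaken the adversary. Let $M_{r,B}(\mathcal H)$ be the optimal worst-case number of mistakes, maximized over $n$. Forbidding consultations gives the standard mistake bound $M_{\rm std}$, and revealing $x$ gives the transductive bound $M_{\rm tr}$. Thus
$$M_{\rm tr}(\mathcal H)\le M_{r,B}(\mathcal H)\le M_{\rm std}(\mathcal H).$$

### 1.2 Main Results

**Theorem 1.1 (Main result).** *Let $d\ge2$, $r\ge1$ and $B\ge d^3$.*

- *Every class with $M_{\rm std}(\mathcal H)=d$ satisfies*
$$M_{r,B}(\mathcal H)=\Omega\Big(\sqrt d+\frac d{r\log B}\Big).$$
- *Some class with $M_{\rm std}(\mathcal H)=d$ satisfies*
$$M_{r,B}(\mathcal H)=O\Big(\sqrt d+\frac d{r\log B}\Big).$$

*For $r=1$, both statements hold for all $B\ge1$, with $\log(2+B/d)$ in place of $\log B$.*

The next theorem is stated in terms of the gap of the particular class being learned.

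**Theorem 1.2 (Bounds for every class).** *There is a constant $c>0$ as follows. Let $M_{\rm std}(\mathcal H)=d$ and $M_{\rm tr}(\mathcal H)=M$, where $1\le d<\infty$.*

- *If $r\log(2r)\log(2+r^2B/d)\le cd/M$, then $M_{r,B}(\mathcal H)\ge d/20$.*
- *For $B=2M+1$ and some $r=O(M)$, we have $M_{r,B}(\mathcal H)=O(M)$.*

Consider any class with $M=O(\sqrt d)$. A single summary of $2^{o(\sqrt d)}$ bits leaves the learner with $\Omega(d)$ mistakes, so the exponent in the lookahead of Chase et al. has the optimal order. With answers of $d^3$ bits, the mistake bound is $\Omega(d)$ until $r$ is of order $\sqrt d/\log^2d$, and it has fallen to $O(\sqrt d)$ for some $r=O(\sqrt d)$.

The second item says that $O(M^2)$ adaptively requested bits can replace the sequence, regardless of its length and of the domain. This implies the bound $d=O(M^2)$ of Chase et al.; see Section 5.3.

**Theorem 1.3 (Time and domain size).**

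- *There are classes $\mathcal H_d$ with $M_{\rm std}(\mathcal H_d)=d$, and a single deterministic transductive learner that runs in time $\mathrm{poly}(d,n)$ and makes $O(\sqrt d)$ mistakes on $\mathcal H_d$.*
- *For $N\ge d\ge1$, the minimum of $M_{\rm tr}(\mathcal H)$ over classes with $M_{\rm std}(\mathcal H)=d$ and $|\mathcal X|\le N$ is*
$$\Theta\Big(\sqrt d+\frac d{\log(2N/d)}\Big).$$

In the second item the new part is the upper bound. The lower bound follows from known results.

### 1.3 Related Works

The transductive setting goes back to Ben-David, Kushilevitz and Mansour (1997). Their lower bound was improved by Hanneke, Moran and Shafer (2023), and then made tight by Chase et al. (2025), which is the work closest to ours. We use three ideas of Chase et al.:

- building the sequence by simulating many executions of an adversary that avoids very unbalanced labels;
- placing sparse random labels off the paths of a Littlestone tree;
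- letting experts guess whether a mistake occurred on the target's path.

Other forms of partial knowledge have been studied. Raman and Tewari (2024) give the learner fallible forecasts of future instances. Livni and Singla (2026) give it a random labeled preview. Hanneke and Shaeiri (2026) reveal the set of instances but not their order. Counting bits about the future is the viewpoint of advice complexity (Böckenhauer et al., 2009; Emek et al., 2011). There the advisor knows the entire input, while here it knows no future labels.

Efficient transductive learning has mostly been studied for general classes accessed through an oracle (Kakade and Kalai, 2005; Attias, Hanneke and Ramaswami, 2025; Wu, 2026). Question 2 asks instead for one class on which the gap can be realized efficiently. We know of no earlier such class.

## 2 Technical Overview

### 2.1 Proof Ideas for the Lower Bounds

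Suppose the sequence contains $s$ independent continuations of the play so far. If $s$ is much larger than the number of bits the learner has received, then it is unprepared for most of them. It can consult again once it sees which continuation is the real one. We therefore nest the construction, so that the continuations form an $s$-ary tree with $\Theta(r)$ levels. In many levels the learner cannot afford to consult.

The difficulty is that the target must also label the points of all the other continuations, and these labels reveal information. For Theorem 1.1, we randomize the informative labels too, so that they cause mistakes. For Theorem 1.2, we bound the information by Sauer's lemma, and order the continuations so that a child is usually close to its parent.

### 2.2 Proof Ideas for the Upper Bounds

In each of our two constructions, the sequence determines a set of tree nodes at which the learner may be in trouble. We show that this set has a small *core*: after leaving the core, every branch meets only a few of its nodes. It then suffices to guess where the target's branch leaves the core.

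For polynomial time, we replace random off-path labels by random hyperplanes over a finite field. An off-path label $1$ then yields a linear equation in the target, and each expert only needs Gaussian elimination.

For a general class, we assign version spaces a weight of at most $2^{O(M^2)}$. In rounds where the weights of the two labels are very unequal, the learner needs no help. In the remaining rounds, the weights define an arithmetic code for the predictions of an optimal transductive learner.

### 2.3 Some Intuition for the Quantity $r\log B$

The nested sequence has length $n=B^{\Theta(r)}$. An adversary can refuse all labels whose share of the version space is below $1/(2n)$, and lose only half of the version space overall. Every other label costs it $O(\log n)$ of its $d$ bits of freedom. This leaves room for about $d/(r\log B)$ mistakes.

## 3 Directions for Future Work

1. Our efficient learner is explicit, but its domain is chosen at random. Is there a fully explicit example?
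2. The two items of Theorem 1.3 use different classes. Can a polynomial-time learner attain the quadratic gap on a domain of size $2^{O(\sqrt d)}$?
3. Is the factor $\log(2r)$ in Theorem 1.2 necessary? What is the exact tradeoff when $r$ is large and $B<d^3$?

## 4 Organization

Section 5 fixes notation. Sections 6 and 7 prove the two lower bounds. Section 8 treats general classes, and Sections 9 and 10 give the two constructions. Section 11 derives Theorems 1.1–1.3.

## 5 Preliminaries

### 5.1 Notation and Trees

Logarithms are to base $2$, $[n]=\{1,\dots,n\}$, and all implicit constants are absolute. For strings, $u\preceq v$ means that $u$ is a prefix of $v$, and $u\prec v$ that it is a proper prefix. If $u\prec v$, then $v[u]$ is the bit of $v$ that follows $u$.

The binary tree with $d$ levels has *nodes* $T=\{0,1\}^{<d}$ and *branches* $\{0,1\}^d$. A node $u$ is *on-path* for a branch $b$ if $u\prec b$, and *off-path* otherwise. A class *shatters* the tree if there are points $\xi_u$ and hypotheses $h_b$ with $h_b(\xi_u)=b[u]$ whenever $u\prec b$. The Littlestone dimension $\mathrm{LD}(\mathcal H)$ is the largest such $d$.

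In Sections 9 and 10 we assume that no instance is repeated. This loses nothing, because the learner can answer repeats from memory and otherwise ignore them.

### 5.2 Known Results

**Fact 5.1 (Littlestone, 1988).** $M_{\rm std}(\mathcal H)=\mathrm{LD}(\mathcal H)$. For a finite class, the Halving algorithm makes at most $\log|\mathcal H|$ mistakes.

**Fact 5.2 (Littlestone and Warmuth, 1994).** If one of $J$ experts makes at most $K$ mistakes, then Weighted Majority makes at most $3(K+\log J)$. Its overhead is polynomial in $J$ and the number of rounds.

**Fact 5.3 (Sauer, 1972).** Let $\Pi(n)$ be the largest number of labelings that $\mathcal H$ induces on $n$ points. If $\mathcal H$ has VC dimension $k\ge1$, then $\Pi(n)\le(en/k)^k$ for $n\ge k$.

**Fact 5.4 (Chase et al., 2025).** $M_{\rm tr}(\mathcal H)=\Omega\big(\sqrt{\mathrm{LD}(\mathcal H)}\big)$.

We also use that the VC dimension is at most $M_{\rm tr}$, since the adversary can present a shattered set.

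### 5.3 Fixing the Answers

Given a learner $L$ for Game 1 and $\alpha\in(\{0,1\}^B)^r$, let $L_\alpha$ be the standard online learner obtained by answering the $i$-th consultation with $\alpha_i$. On transcripts that cannot occur in Game 1, it predicts $0$.

In every play, $L$ agrees with some $L_\alpha$. Hence Fact 5.2 gives $M_{\rm std}\le3(M_{r,B}+rB)$. In particular, the second item of Theorem 1.2 implies $d=O(M^2)$.

## 6 Lower Bound

### 6.1 Statement

**Theorem 6.1.** *If $\mathrm{LD}(\mathcal H)=d\ge2$, then for all $r,B\ge1$,*
$$M_{r,B}(\mathcal H)=\Omega\Big(\frac d{r\log(2rB)+\log d}\Big).$$

Set
$$\ell=2r,\qquad s=(40rB)^2,\qquad n=ds^\ell,\qquad \Lambda=\log(2n),\qquad w=\Big\lfloor\frac{d-1}{\ell\Lambda}\Big\rfloor.$$
It suffices to prove a bound of $\Omega(d/\Lambda)$. If $w=0$, then $d-1<\ell\Lambda\le\Lambda^2$, and Fact 5.4 gives this bound. So assume $w\ge1$. Fix a shattered tree with $d$ levels, its $2^d$ hypotheses $h_b$, and a learner $L$.

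### 6.2 Analysis of the Adversary

Give each $\pi\in[s]^a$, for $1\le a\le\ell$, a list of $w$ independent fair coins. There is one *run* for each $\sigma\in[s]^\ell$. It owns the $\ell w$ coins of the nonempty prefixes of $\sigma$, listed from the shortest prefix to the longest.

Each run has a version space $V$, initially the set of all $h_b$. A point is *balanced* for the run if each label is assigned to it by at least $|V|/(2n)$ members of $V$. Whenever a point is appended to the sequence, every run labels it as follows:

- If the point is balanced and the run has an unused coin, the label is its next coin.
- Otherwise the label is the majority label in $V$, with ties going to $0$.

The run then restricts $V$ to agree with that label.

The runs take turns extending the sequence, in a fixed order. In its turn, a run walks down the shattered tree from the root. At node $u$ it appends $\xi_u$, and moves to the child given by its own label. The resulting sequence has length $n$.

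**Claim 6.2.** *Every run ends with $|V|=1$ and uses all its coins.*

*Proof.* The set $V$ never becomes empty, and only one $h_b$ is consistent with the run's own walk. If a coin remains unused, then each point labeled without a coin was unbalanced. In that case the final version space satisfies
$$|V|\ge2^d(2n)^{-(\ell w-1)}\Big(1-\frac1{2n}\Big)^n\ge2^{\,d-1-(\ell w-1)\Lambda}>1,$$
a contradiction. ∎

The runs extending a given $\pi$ behave identically until they use coin number $|\pi|w+1$. If that coin exists, they all use it in the same round. In particular, the coins of $\pi$ are used in $w$ well-defined rounds, which we call the *rounds of $\pi$*. Let $Z(\alpha,\pi)$ be the number of mistakes of $L_\alpha$ in these rounds, when the labels are those of a run extending $\pi$.

**Claim 6.3.** *For some outcome of the coins, the following holds. For every $\alpha$ and every $\pi\in[s]^{<\ell}$, there is an $i\in[s]$ with $Z(\alpha,\pi i)>w/3$.*

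*Proof.* Reveal each coin when it is used. The coins revealed before round $t$ determine $x_1,\dots,x_t$, all earlier labels of all runs, and which coins are used in round $t$. Thus every prediction of $L_\alpha$ is fixed before the coin it is compared with is revealed.

By Claim 6.2, $\sum_iZ(\alpha,\pi i)$ is therefore binomial with parameters $sw$ and $1/2$. By Hoeffding's inequality, it is at most $sw/3$ with probability at most $e^{-s/18}$. There are at most $2^{rB}s^\ell$ pairs $(\alpha,\pi)$, and
$$\ln(2^{rB}s^\ell)\le rB+2r\sqrt s\le81(rB)^2<s/18.$$
A union bound completes the proof. ∎

### 6.3 Proof

*Proof of Theorem 6.1.* Fix the coins as in Claim 6.3. This fixes the sequence. We choose a run $\sigma$ one symbol at a time.

Suppose its prefix $\pi$ has been chosen. All runs extending $\pi$ use their next coin in the same round $t$, and have the same labels before that round. Execute $L$ with these labels through its prediction in round $t$. Let $\alpha$ be the answers it has received, padded with zeros. Extend $\pi$ by an $i$ with $Z(\alpha,\pi i)>w/3$.

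Take the target to be the hypothesis that remains in run $\sigma$. For each nonempty prefix of $\sigma$, the learner makes more than $w/3$ mistakes in the rounds of that prefix, unless it consults between its first and last predictions in those rounds. These $2r$ time intervals are disjoint, so at least $r$ of them contain no consultation. The learner therefore makes at least $rw/3\ge(d-1)/(12\Lambda)$ mistakes. ∎

## 7 When Consultations Do Not Help

### 7.1 Statement

**Theorem 7.1.** *There is a constant $c>0$ as follows. Let $\mathcal H$ have Littlestone dimension $d\ge1$ and VC dimension $k$. If*
$$r\log(2r)\log(2+r^2B/d)\le cd/k,$$
*then $M_{r,B}(\mathcal H)\ge d/20$.*

Let $\ell$ be the power of two with $8r\le\ell<16r$. Set $w=\lfloor d/\ell\rfloor$ and $s=2+\lfloor10rB/w\rfloor$.

Since $r\le cd$, taking $c$ small gives $\ell w\ge0.9d$. Hence $w=\Theta(d/r)$ and $\log s=O(\log(2+r^2B/d))$. Taking $c$ smaller still makes $w/k$ exceed any prescribed constant multiple of $\log\ell\cdot\log s$. We may therefore assume that
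$$2\log(esw/k)+\log\ell\cdot\log s\le\frac w{5k}.\tag{1}$$

### 7.2 Analysis of the Adversary

We order the tree $[s]^{<\ell}$ by the van Emde Boas layout (Prokop, 1999). Given an ordering, let $\Delta_\pi$ be the position of $\pi$ minus the position of its parent. For the root, let $\Delta_\pi=1$.

**Claim 7.2.** *There is an ordering in which parents precede children and the product of the $\Delta_\pi$ along every root-to-leaf path is at most $s^{\ell\log\ell}$.*

*Proof.* Use induction on the power of two $\ell$, the case $\ell=1$ being trivial. List the top $\ell/2$ levels recursively. Then list the subtrees below them one after another, each recursively. The whole tree has at most $s^\ell$ nodes, so the product is at most $s^\ell\big(s^{(\ell/2)\log(\ell/2)}\big)^2=s^{\ell\log\ell}$. ∎

Fix a shattered tree with $\ell w$ levels, and identify each branch $b$ with $h_b$. For $0\le a<\ell$, *segment $a$* of $b$ is the list of points $\xi_u$ with $u\prec b$ and $aw\le|u|<(a+1)w$, in order of depth.

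The sequence has one *batch* of $sw$ points for each $\pi\in[s]^{<\ell}$, in the order of Claim 7.2. Fix a learner $L$ for this length. Together with the sequence we define nonempty sets $V_\pi$, for $\pi\in[s]^{\le\ell}$. Each consists of branches that share their first $|\pi|w$ bits. For the root, $V_\pi$ contains all branches.

The batch of $\pi$ is built in three steps.

1. Let $V'_\pi$ be a largest subset of $V_\pi$ whose members agree on all points appended so far.
2. Choose $b^1,\dots,b^s\in V'_\pi$, and append segment $|\pi|$ of each of them in turn.
3. Let $V_{\pi i}$ consist of the members of $V'_\pi$ that agree with $b^i$ on the first $i$ of these segments.

The members of $V_\pi$ already agree on all points preceding the parent's batch. Hence
$$|V'_\pi|\ge|V_\pi|/\Pi(sw\Delta_\pi).\tag{2}$$
Let $Z(\alpha,\pi i)$ be the number of mistakes of $L_\alpha$ on the $i$-th segment of the batch, when the target lies in $V_{\pi i}$.

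**Claim 7.3.** *The branches in step 2 can be chosen so that for every $\alpha$, some $i\in[s]$ satisfies*
$$\log\frac{|V'_\pi|}{|V_{\pi i}|}\le2Z(\alpha,\pi i)+\log\Pi(sw)+0.43w.\tag{3}$$

*Proof.* Choose them independently and uniformly from $V'_\pi$, and put
$$Y_{\alpha,i}=\frac{|V'_\pi|}{|V_{\pi i}|}\,4^{-Z(\alpha,\pi i)}.$$
This variable depends only on $b^1,\dots,b^i$.

Condition on $b^1,\dots,b^{i-1}$. Partition $V'_\pi$ according to the labels on the first $i-1$ segments and the next $w$ bits of the branch. Then $V_{\pi i}$ is a cell of this partition, chosen with probability proportional to its size.

A cell is determined by its labels on the first $i-1$ segments together with the set $J\subseteq[w]$ of positions in the $i$-th segment where $L_\alpha$ errs. Indeed, the first point of that segment is known. The prediction of $L_\alpha$ and the set $J$ give its label, the label gives the next point, and so on. Therefore
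$$\mathbb E[Y_{\alpha,i}\mid b^1,\dots,b^{i-1}]\le\Pi(sw)\sum_{J\subseteq[w]}4^{-|J|}=\Pi(sw)(5/4)^w.$$

It follows that some choice of branches satisfies
$$\sum_\alpha\prod_{i=1}^sY_{\alpha,i}\le2^{rB}\big(\Pi(sw)(5/4)^w\big)^s.$$
For each $\alpha$, take the $i$ that minimizes $Y_{\alpha,i}$. Then (3) follows from $rB/s\le w/10$ and $\log(5/4)<0.33$. ∎

### 7.3 Proof

*Proof of Theorem 7.1.* Build the whole sequence using Claim 7.3, and then descend from the root of $[s]^{\le\ell}$. At $\pi$, execute $L$ up to the start of the batch of $\pi$, using the common labels of $V'_\pi$. Let $\alpha$ be the answers so far, padded with zeros, and move to a child $\pi i$ satisfying (3).

The sets met in this descent are nested, and the last one contains a single branch. Take it as the target, and let $\mu$ be the number of mistakes of $L$.

In a batch of the descent that contains no consultation, $L$ agrees with the corresponding $L_\alpha$. At most $r$ batches contain a consultation, and always $Z\le w$. So the values of $Z$ along the descent sum to at most $\mu+rw$. Combining (2) and (3) over the $\ell$ steps, and applying Fact 5.3, Claim 7.2 and (1), gives
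$$\begin{aligned}\ell w&\le2(\mu+rw)+0.43\,\ell w+\ell k\big(2\log(esw/k)+\log\ell\cdot\log s\big)\\&\le2\mu+(0.25+0.43+0.2)\,\ell w.\end{aligned}$$
Thus $\mu\ge0.06\,\ell w\ge d/20$. ∎

## 8 Short Consultations Suffice

### 8.1 Statement

**Theorem 8.1.** *Let $M=M_{\rm tr}(\mathcal H)$, with $1\le M<\infty$. Some learner makes $O(M)$ mistakes using $O(M)$ consultations of $2M+1$ bits each.*

### 8.2 Weights for Version Spaces

A *mistake tree* for $V\subseteq\mathcal H$ is a finite tree in which every internal node is labeled by a point and has two outgoing edges, labeled $0$ and $1$. Every root-to-leaf path must be consistent with a member of $V$. Leaves may have different depths.

The following claim adapts the adversary of Chase et al. to such trees.

**Claim 8.2.** *A mistake tree for $\mathcal H$ of depth $D\ge1$ has fewer than $(2^{M+2}D)^{M+1}$ leaves.*

*Proof.* Let $K=2^{M+2}D$, and suppose there are at least $K^{M+1}$ leaves. Form a set $F$ by choosing one consistent hypothesis for each leaf.

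We build a sequence while maintaining a collection of *groups*. A group is a subset of $F$ whose members agree on the sequence so far, and it has a level in $\{0,\dots,M\}$. Initially the only group is $F$, at level $0$.

When a point is appended, each group of level $i$ is divided according to the label of that point. If both parts have at least $K^{M-i}$ members, the group *splits*: it is replaced by its two parts at level $i+1$, or removed if $i=M$. Otherwise it keeps a largest part.

While a group exists, choose one and walk down the mistake tree from the root. Append each point encountered and follow the label that the group keeps. Stop as soon as the group splits.

As long as the sequence has at most $K/2$ points, each group of level $i$ has at least
$$K^{M+1-i}-(K/2)K^{M-i}\ge2$$
members. A walk that reached a leaf without a split would leave its group with at most one member. There are fewer than $2^{M+1}$ splits in total, and each walk appends at most $D$ points. By induction on the walks, every walk ends in a split and the length never exceeds $2^{M+1}D=K/2$. So the process terminates, and every group eventually splits.

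On this sequence the adversary follows one group. It gives that group's labels, and at each split it contradicts the learner and follows the corresponding part. This forces $M+1$ mistakes, a contradiction. ∎

Call a mistake tree *regular* if at every internal node, the numbers of leaves below the two children differ by a factor of at most $2^M$. Let $W(V)$ be the supremum of the number of leaves in a regular mistake tree for $V$, with $W(\varnothing)=0$. The function $W$ is monotone, and is at least $1$ on nonempty sets.

**Claim 8.3.** $\log W(\mathcal H)=O(M^2)$.

*Proof.* Consider a regular tree with $2^\lambda\ge2$ leaves. Each downward step divides the number of leaves by at least $1+2^{-M}\ge2^{2^{-M}}$, so the depth is at most $2^M\lambda$. Claim 8.2 gives $\lambda<(M+1)(2M+2+\log\lambda)$. Hence $\lambda=O(M^2)$. ∎

### 8.3 Proof

*Proof of Theorem 8.1.* In round $t$, let $V$ be the set of hypotheses consistent with the past, and let
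$$a_y=W(\{h\in V:h(x_t)=y\}).$$
Call the round *contested* if $\min(a_0,a_1)\ge2^{-M}\max(a_0,a_1)$. In that case optimal trees for the two parts can be joined at $x_t$ into a regular tree, so
$$a_0+a_1\le W(V).\tag{4}$$

In an uncontested round, the learner predicts the label with the larger $a_y$. A mistake then divides $W(V)$ by more than $2^M$. By Claim 8.3, there are $O(M)$ such mistakes.

For contested rounds, the learner uses arithmetic coding (Rissanen and Langdon, 1979). It works in phases. At the start of a phase, it sets $I=[0,1)$ and consults to obtain a multiple $\theta\in I$ of $2^{-2M-1}$. In each contested round it cuts $I$ into two half-open intervals in the ratio $a_0:a_1$. It predicts the label whose interval contains $\theta$, and replaces $I$ by that interval. The phase ends after any mistake, or once $|I|<2^{-M}$.

We now specify $\theta$ as a function of $x$ and the past labels. Fix an optimal transductive learner $L^*$. Simulate a continuation in which each uncontested round has the label with the larger $a_y$, and each contested round has the label that $L^*$ predicts. Let $I$ follow these labels until $|I|<2^{-M}$ or the sequence ends. The final interval has length at least
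$$\frac{2^{-M}}{1+2^M}\ge2^{-2M-1},$$
so we can choose $\theta$ inside it.

The real phase follows this simulation up to and including its first wrong prediction. Hence the learner agrees with $L^*$ in all contested rounds, and errs in at most $M$ of them.

Finally, $O(M)$ phases end in a mistake. By (4), every other completed phase divides $W(V)$ by more than $2^M$. So there are $O(M)$ phases. ∎

## 9 Upper Bound

### 9.1 Statement

**Theorem 9.1.** *For all integers $1\le m\le d$, there is a class $\mathcal H$ with $\mathrm{LD}(\mathcal H)=d$, on a domain of size $d\,8^m$, with the following properties.*

1. *For $B=d\,8^m$, we have $M_{1,B}(\mathcal H)=O(d/m+m)$.*
2. *Suppose that an integer $\rho\ge1$ and a real $\varepsilon\in(0,1/4]$ satisfy $\varepsilon^{-\rho}\ge d\,8^m$. Then for $B=(d+1)\lceil5d/\varepsilon\rceil$,*
$$M_{4\rho+1,B}(\mathcal H)=O\big(d/m+m+\rho\log(d/\varepsilon)\big).$$

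### 9.2 Cores and Exits

Let $R=\lceil4d/m\rceil$. A *chain* is a set of $R$ nodes of $T$ that lie on a common branch.

The *core* of a set $G\subseteq T$ consists of the nodes $v$ for which $G$ contains a chain all of whose nodes have $v$ as a prefix. The core is closed under prefixes. An *exit* of $G$ is a string in $\{0,1\}^{\le d}$ that is outside the core while all its proper prefixes are inside. Every branch has exactly one exit as a prefix.

**Claim 9.2.** *Let $G\subseteq T$.*

1. *If $v$ is the exit of a branch $b$, then fewer than $R$ nodes $u\in G$ satisfy $v\preceq u\prec b$.*
2. *If $G$ does not contain $z$ pairwise disjoint chains, then its core has fewer than $z$ maximal nodes, and $G$ has at most $zd$ exits.*

*Proof.* Item 1 holds because $v$ is outside the core. For item 2, the maximal nodes of the core are pairwise incomparable, so the chains below them are disjoint. Thus there are at most $z-1$ of them, and the core has at most $(z-1)d$ nodes. The number of exits is one more than the size of the core. ∎

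**Lemma 9.3.** *Consider at most $2^{dz}$ random subsets of $T$, which may depend on one another. Suppose that each includes the nodes independently, every node with probability at most $2^{-m}$. With probability at least $1-2^{-dz}$, none of them contains $z$ pairwise disjoint chains.*

*Proof.* A chain is specified by a branch and a set of levels, so there are at most $4^d$ chains. The failure probability is at most $2^{dz}\cdot4^{dz}\cdot2^{-mRz}\le2^{-dz}$. ∎

### 9.3 Hypothesis Class

Let $Q=8^m$ and $\mathcal X=\{0,\dots,d-1\}\times[Q]$. The first coordinate of a point is its *level*. Give each node $u\in T$ an independent uniformly random point $\xi_u$ of level $|u|$.

For each branch $b$, set $h_b(\xi_u)=b[u]$ for $u\prec b$. These $d$ points are on-path for $b$. On every other point, let $h_b$ equal $1$ with probability $2^{-m}$, independently over all points and branches. We call the off-path points labeled $1$ the *marks* of $b$. The class $\mathcal H=\{h_b\}$ shatters the tree and has $2^d$ members, so $\mathrm{LD}(\mathcal H)=d$.

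For $S\subseteq\mathcal X$, call a level *light* if it contains at most $4^m$ points of $S$. Define
$$G_S=\{u\in T:\ \xi_u\in S\text{ and level }|u|\text{ is light}\},\qquad t_0=13d\,2^m.$$

**Lemma 9.4.** *With positive probability, the following hold for all $S\subseteq\mathcal X$.*

1. *$G_S$ does not contain $Q$ pairwise disjoint chains.*
2. *If $|S|=R$, then fewer than $2Q$ branches have all points of $S$ as marks.*
3. *If $|S|=t_0$, then fewer than $2Q$ branches have fewer than $R$ marks in $S$.*

*Proof.* There are $2^{dQ}$ sets $S$. Each $G_S$ includes nodes independently with probability at most $4^m/Q=2^{-m}$. By Lemma 9.3, item 1 fails with probability at most $2^{-dQ}$.

Now condition on the points $\xi_u$, and fix $S$ and $b$. The event in item 2 has probability at most $2^{-mR}\le2^{-2d}$. For item 3, let $Y$ be the number of marks of $b$ in $S$. Then
$$\Pr[Y<R]\le2^R\,\mathbb E[2^{-Y}]\le2^{4d}(1-2^{-m-1})^{t_0-d}\le2^{4d}e^{-6d}\le2^{-2d}.$$
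These events are independent over $b$. So each of items 2 and 3 fails with probability at most $2^{dQ}\cdot2^{2dQ}\cdot2^{-4dQ}=2^{-dQ}$. Finally, $3\cdot2^{-dQ}<1$. ∎

Fix a class with these properties.

### 9.4 Experts

For each $v\in\{0,1\}^{\le d}$ we define a standard online learner $E_v$ with two phases.

In its first phase, $E_v$ predicts $v[u]$ on the points $\xi_u$ with $u\prec v$, and predicts $0$ elsewhere. The phase ends after $t_0$ rounds or $6R$ mistakes, whichever comes first.

Let $S'$ be the set of points seen in the first phase, and let $A\subseteq S'$ be the set on which $E_v$ erred. In its second phase, $E_v$ runs Halving on the hypotheses $h_b$ such that

- $A$ contains at least $R$ marks of $b$, or
- $|S'|=t_0$ and $S'$ contains fewer than $R$ marks of $b$.

By Lemma 9.4 there are at most $2Q(2^{6R}+1)$ such candidates. If none remains, the expert predicts $0$.

**Claim 9.5.** *Let $S$ consist of the first $\min(n,t_0)$ points of the sequence, and let $U$ be the set of exits of $G_S$. Then $|U|\le dQ$. For every target, some $E_v$ with $v\in U$ makes at most $K=12R+3m+2$ mistakes.*

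*Proof.* The bound on $|U|$ follows from Lemma 9.4 and Claim 9.2. Let $h_b$ be the target and $v$ the exit of $b$.

Consider the first phase. At most $t_0/4^m\le4R$ levels are not light. On the light levels, Claim 9.2 shows that $E_v$ errs on fewer than $R$ on-path points. So it makes fewer than $5R$ on-path mistakes. Its off-path mistakes are exactly the marks of $b$ in $S'$.

If the phase ends with $|A|=6R$, then $A$ contains at least $R$ marks. If it ends with $|S'|=t_0$, then one of the two conditions holds, because all marks in $S'$ lie in $A$. Either way $h_b$ is a candidate, and Halving adds at most $6R+3m+2$ mistakes. ∎

### 9.5 Proof

*Proof of Theorem 9.1.* For item 1, the learner asks in the first round for the maximal nodes of the core of $G_S$. There are fewer than $Q$ of them, so $dQ$ bits suffice. They determine $U$. Weighted Majority over $\{E_v:v\in U\}$ makes $O(K+\log(dQ))$ mistakes. This is $O(d/m+m)$, because $\log d\le2\sqrt d\le d/m+m$.

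For item 2 we use sampling and reweighting, in the manner of Clarkson (1995). Let $\tau=K/\rho$. Give each $v\in U$ the weight $\varepsilon^{j/\tau}$, where $j$ is the number of mistakes $E_v$ has made so far.

The learner works in epochs. At the start of an epoch, consider each consistent target and each remaining round $t$. They determine the set of $v\in U$ whose experts make at most $\tau$ mistakes from now through round $t$. There are at most $2^d\cdot dQ\le2^{5d}$ such sets.

Sample $s=\lceil5d/\varepsilon\rceil$ elements of $U$ independently according to weight. Since $2^{5d}(1-\varepsilon)^s<1$, some list of $s$ elements meets each of these sets that has at least an $\varepsilon$ fraction of the weight. The learner asks for such a list, which takes $(d+1)s$ bits.

The learner can simulate the listed experts from the history. It runs a fresh copy of Weighted Majority on them until each has made more than $\tau$ mistakes in the epoch, and then starts a new epoch. It makes at most $3(\tau+1+\log s)$ mistakes per epoch.

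When an epoch is completed, the list misses the set of experts that made at most $\tau$ mistakes in it. That set therefore had less than an $\varepsilon$ fraction of the weight at the start of the epoch. All other weights were multiplied by at most $\varepsilon$. So the total weight was multiplied by at most $2\varepsilon\le\sqrt\varepsilon$.

The total weight starts at $|U|\le\varepsilon^{-\rho}$, and by Claim 9.5 it never falls below $\varepsilon^\rho$. Hence at most $4\rho$ epochs are completed. This gives the stated bounds on consultations and mistakes. ∎

## 10 Polynomial Time

### 10.1 Statement

**Theorem 10.1.** *There are classes $\mathcal H_1,\mathcal H_2,\dots$ and a deterministic algorithm as follows. The class $\mathcal H_d$ has Littlestone dimension $d$, and its instances are strings of $O(d)$ bits. Given $d$ and $x_1,\dots,x_n$, the algorithm runs in time $\mathrm{poly}(d,n)$ and makes $O(\sqrt d)$ mistakes for every target in $\mathcal H_d$.*

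We treat $d=m^2$. For general $d$, take the class constructed for $d'=\lceil\sqrt d\rceil^2$ and keep the $2^d$ branches that end in $d'-d$ zeros. This subclass has dimension $d$, and the same learner works for it. We use the terminology of Section 9.2, with $R=4m$.

### 10.2 Hypothesis Class

Let $q=2^m$, and identify $\{0,1\}^m$ with the field $\mathbb F_q$. A representation of this field can be found deterministically in time $\mathrm{poly}(m)$ (Shoup, 1990). A branch is now a vector $b=(b_1,\dots,b_m)\in\mathbb F_q^m$.

A node $u$ lies in *block* $j$ if $(j-1)m\le|u|<jm$. Its *stem* is the element of $\mathbb F_q^{j-1}$ formed by its first $(j-1)m$ bits. We attach to $u$ an affine function $f_u:\mathbb F_q^{j-1}\to\mathbb F_q$, which defines the hyperplane
$$\Gamma_u=\{c\in\mathbb F_q^m:\ c_j=f_u(c_1,\dots,c_{j-1})\}.$$
The domain has one instance $(u,f_u)$ for each node $u$, and we denote it simply by $u$. The hypotheses are
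$$h_b(u)=\begin{cases}b[u]&\text{if }u\prec b,\\ \mathbf 1[b\in\Gamma_u]&\text{otherwise.}\end{cases}$$
These $2^d$ functions shatter the tree, so their Littlestone dimension is $d$. For $u$ in block $j$, the value $h_b(u)$ depends only on $b_1,\dots,b_j$.

Fix a sequence, and let $u$ be a node in it with block $j$ and stem $p$. Call $u$ *exposed* if some element of $\mathbb F_q$ is missing from the set
$$\{f_{u'}(p):\ u'\text{ appears before }u,\text{ lies in block }j,\text{ and has a stem other than }p\}.$$
Exposure depends only on the unlabeled sequence.

**Lemma 10.2.** *The functions $f_u$ can be chosen so that for every sequence, the set of exposed nodes has at most $2dmq^3=2^{O(m)}$ exits.*

*Proof.* Choose the $f_u$ independently and uniformly at random.

A *pattern* is a tuple $P=(P_1,\dots,P_m)$ in which each $P_j$ is either empty or a set of $q^2$ pairs $(p,y)\in\mathbb F_q^{j-1}\times\mathbb F_q$ with distinct first entries. There are at most $2^{dz}$ patterns, where $z=mq^2$. Put a node $u$ of block $j$ into $G_P$ if $P_j\ne\varnothing$ and $f_u(p)\ne y$ for all $(p,y)\in P_j$.

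The values of a random affine function at distinct points are uniform and pairwise independent. So for nonempty $P_j$, the number of pairs with $f_u(p)=y$ has mean $q$ and variance at most $q$. By Chebyshev's inequality, $u\in G_P$ with probability at most $1/q$, independently over $u$. Using Lemma 9.3, fix the functions so that no $G_P$ contains $z$ pairwise disjoint chains.

Now take any sequence. In each block $j$, order the stems that have an exposed node by the position of their last exposed node. Call the last $q^2$ of these stems *special*, or all of them if there are fewer.

If there are fewer than $q^2$, let $P_j=\varnothing$. Otherwise let $P_j$ consist of the pairs $(p,y_p)$, where $p$ is special and $y_p$ is a value missing at the last exposed node with stem $p$.

Let $u$ be an exposed node of block $j$ whose stem is not special. Then $P_j\neq\varnothing$. For every special stem $p$ of that block, $u$ appears before the last exposed node with stem $p$, and has a different stem. Hence $f_u(p)\ne y_p$, and so $u\in G_P$.

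At most $mq^3$ nodes have special stems. The exposed nodes therefore do not contain $z+mq^3$ pairwise disjoint chains. Claim 9.2 completes the proof. ∎

### 10.3 Algorithm

The experts are variants of the closure algorithm (see Helmbold, Sloan and Warmuth, 1990). An expert $E_{v,\eta}$ is specified by a string $v\in\{0,1\}^{\le d}$ and a string of guesses $\eta\in\{0,1\}^{5m}$. It maintains an affine subspace $V$, initially $\mathbb F_q^m$.

> **Prediction.** On a node $u$ in block $j$, apply the first rule that fits:
>
> 1. If $u\prec v$, predict $v[u]$.
> 2. If all $c\in V$ have the same first $j$ coordinates, predict their common value $h_c(u)$.
> 3. Predict $\mathbf 1[V\subseteq\Gamma_u]$.
>
> **Update.** Suppose the $i$-th mistake occurs at $u$.
>
> - If $\eta_i=0$, replace $V$ by $V\cap\Gamma_u$.
> - If $\eta_i=1$, restrict $V$ to the vectors that begin with the stem of $u$.
>
> If $V$ becomes empty or the guesses run out, predict $0$ from then on.

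The learner runs Weighted Majority on one of two sets of experts.

- If $n\ge q$, it uses all $E_{v,\eta}$ for which $v$ is an exit of the set of exposed nodes.
- If $n<q$, it uses all $E_{v,\eta}$ for which $\eta$ is all zeros and $v$ is either empty or a one-bit extension of a node in the sequence.

### 10.4 Analysis

Let $h_b$ be the target. Call $E_{v,\eta}$ *truthful* if $v\preceq b$ and each guess $\eta_i$ that it uses equals $1$ exactly when its $i$-th mistake is on-path. For every $v\preceq b$, a truthful $\eta$ can be chosen one bit at a time.

**Claim 10.3.** *Until its guesses run out, a truthful expert keeps $b\in V$ and errs only under rule 3. Each of these mistakes lowers $\dim V$, unless it occurs at an exposed node $u$ with $v\preceq u\prec b$.*

*Proof.* We use induction on the rounds. While $b\in V$, rules 1 and 2 are correct.

Suppose $u$ is off-path. Rule 1 does not apply, and rules 2 and 3 both predict $\mathbf 1[V\subseteq\Gamma_u]$. A mistake therefore means that $b\in\Gamma_u$ and $V\not\subseteq\Gamma_u$. The update then keeps $b$ and lowers the dimension. Whether or not a mistake occurs,
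$$\text{after an off-path node }u\text{ with }b\in\Gamma_u,\text{ we have }V\subseteq\Gamma_u.\tag{5}$$

Suppose instead that the expert errs at an on-path node $u$ in block $j$. Since rule 1 did not apply, $v\preceq u$. The stem of $u$ is $p=(b_1,\dots,b_{j-1})$, so the update keeps $b$.

If $u$ is not exposed, then some earlier node $u'$ in block $j$ has a different stem and satisfies $f_{u'}(p)=b_j$. That node is off-path, and $b\in\Gamma_{u'}$. By (5), $V\subseteq\Gamma_{u'}$. The update fixes the first $j-1$ coordinates, and hence also fixes the $j$-th. These $j$ coordinates were not all fixed before, because rule 3 was used. So the dimension drops. ∎

### 10.5 Proof

*Proof of Theorem 10.1.* Suppose $n\ge q$, and let $v$ be the exit of $b$. By Claims 9.2 and 10.3, a truthful expert $E_{v,\eta}$ makes fewer than $m+R=5m$ mistakes, and in particular never runs out of guesses. By Lemma 10.2 there are $2^{O(m)}$ experts. So Weighted Majority makes $O(m)$ mistakes. The number of experts is polynomial in $n$, because $n\ge2^m$.

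Suppose $n<q$. Let $v$ be the prefix of $b$ that is one bit longer than the deepest on-path node in the sequence, or the empty string if there is no such node. Rule 1 handles every on-path node in the sequence. Hence the all-zero guesses are truthful, and this expert makes at most $m$ mistakes. There are at most $2n+1\le2^{m+1}$ experts, so Weighted Majority again makes $O(m)$ mistakes.

It remains to check the running time. Exposure is tested by counting the distinct values among at most $n$ evaluations of affine functions. The core consists of prefixes of nodes in the sequence. Such a prefix $v$ is in the core exactly when the path from $v$ to some exposed node below it contains at least $R$ exposed nodes, counting endpoints. So the core and its exits can be computed in polynomial time. Finally, each step of an expert is linear algebra in dimension $m$ over $\mathbb F_q$. ∎

## 11 Proofs of the Main Results

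*Proof of Theorem 1.1.* First let $r=1$, with $B$ arbitrary, and let $k$ be the VC dimension. By Theorem 7.1, either $M_{1,B}\ge d/20$ or
$$M_{1,B}\ge k>\frac{cd}{\log(2+B/d)}.$$
Together with Fact 5.4, this gives the lower bound. The upper bound is trivial if $B<8d$. Otherwise apply item 1 of Theorem 9.1 with
$$m=\min\Big\{\Big\lfloor\tfrac13\log(B/d)\Big\rfloor,\ \lfloor\sqrt d\rfloor\Big\}.\tag{6}$$

Now let $r$ be arbitrary and $B\ge d^3$. For $r\le\sqrt d$, the lower bound follows from Theorem 6.1 and Fact 5.4. For larger $r$, it follows from Fact 5.4 alone.

For the upper bound, we may assume that $d$ exceeds any fixed constant. If $r<9$ or $\log B\ge\sqrt d/9$, then the bound for one consultation suffices. Otherwise replace $r$ by $\min\{r,\lfloor\sqrt d/\log B\rfloor\}$. The new value is at least $9$, and the desired bound changes by at most a constant factor. Set
$$\rho=\Big\lfloor\frac{r-1}4\Big\rfloor\ge2,\qquad\varepsilon=B^{-1/4},\qquad m=\Big\lfloor\frac{\rho\log B}{36}\Big\rfloor.$$
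For large $d$ we have $1\le m\le d$, $\varepsilon\le1/4$ and $(d+1)\lceil5d/\varepsilon\rceil\le B$. Also,
$$d\,8^m\le B^{1/3+\rho/12}\le\varepsilon^{-\rho}.$$
Item 2 of Theorem 9.1 gives $O(d/(r\log B)+r\log B)$ mistakes, and $r\log B\le\sqrt d$. ∎

*Proof of Theorem 1.2.* The first item follows from Theorem 7.1, since the VC dimension is at most $M$. The second item is Theorem 8.1. ∎

*Proof of Theorem 1.3.* The first item is Theorem 10.1.

For the lower bound in the second item, let $k$ be the VC dimension. Fact 5.3 gives $2^d\le|\mathcal H|\le(eN/k)^k$. Hence $d/k\le\log(eN/d)+\log(d/k)$, which implies $k=\Omega(d/\log(2N/d))$. Combine this with $M_{\rm tr}\ge k$ and Fact 5.4.

For the upper bound, use all functions on $d$ points if $N<8d$. Otherwise use Theorem 9.1, choosing $m$ as in (6) with $N$ in place of $B$. ∎
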